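\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Beginproof}{{\em Proof.}  }
\newcommand{\Endproof}{\hfill$\Box$}
\newcommand{\tO}{\tilde O}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A Nearly Optimal Quantum Version of the Decision Tree Constructing Algorithm C5.0}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the quantum complexity of constructing the C5.0 decision tree. Let $N$ be the size of the training set, $d$ the number of attributes and $h\le N$ the height of the tree. The quantum algorithm of Khadiev, Mannapov and Safina has running time $O(h\sqrt d\log d\cdot N\log N)$. Firstly, we construct the same tree with high probability in time $\tO\big(N\cdot\min\{\sqrt{hd},\,d^{3/4}\}\big)$, for any number of classes. Secondly, we prove that every quantum algorithm needs $\tilde\Omega\big(N\cdot\min\{\sqrt{hd},\,d^{3/4}\}\big)$ queries, even with $O(\log d)$ classes. Classical algorithms need $\Omega(Nd)$ queries.
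\end{abstract}

\section{Introduction}

\emph{Decision trees} are among the most common classifiers, and they are usually built by greedy algorithms such as C4.5 and C5.0 \cite{Qui93}. Khadiev, Mannapov and Safina \cite{KMS19} showed that a quantum computer can speed up this construction. Their algorithm QC5.0 runs the D\"urr--H{\o}yer search \cite{DH96} over the attributes in every node. For $N$ training vectors, $d$ attributes and height $h$, it takes time $O(h\sqrt d\log d\cdot N\log N)$. Its guarantee on the success probability is $(1-1/d)^k$, where $k$ is the number of inner nodes.

The same authors later treated a generic tree constructing algorithm \cite{KMS21}. Other papers study trees on quantum data \cite{LB14}, circuits for representing and evaluating trees \cite{HBN22,KS26}, quantum heuristics \cite{Man23}, and fast retraining of trees whose splits come from clustering \cite{KYL25}. To our knowledge, $\tO(hN\sqrt d)$ is still the best running time known for the exact greedy tree. This bound exceeds the input size $Nd$ once $h>\sqrt d$.

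In this paper, firstly, we construct the exact tree with probability at least $1-1/(Nd)$ in time
\[
\tO\big(N\cdot\min\{\sqrt{hd},\,d^{3/4}\}\big)
\]
(Theorem \ref{th:upper}). Here and below, $\tO$ and $\tilde\Omega$ hide powers of $\log(Nd)$, which we do not optimize. Up to such factors, this is faster than QC5.0 by $\max\{\sqrt h,\,h/d^{1/4}\}$, and it is sublinear in the input size for every height. Secondly, we prove a matching lower bound for all $N$, $d$ and $h\le N$ (Theorem \ref{th:lower}). In particular, QC5.0 is optimal up to logarithmic factors only for trees of polylogarithmic height.

The algorithm uses the fact that a tree can be deep only if most tests on a long path cut off few vectors. Such a test is determined by the extreme values of an attribute. We grow a path on the guess that the next tests are of this kind, and check many guesses at once by a quantum walk. A data structure shared by all attributes supplies the extreme values. Guessing a computation and searching for the first wrong guess is an idea of Kothari \cite{Kot14} and of Lin and Lin \cite{LL16}. We also use heavy paths \cite{ST83} and the logarithmic method \cite{BS80}.

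For the lower bound, we make the greedy rule execute a long sequence of dependent searches. The analysis adapts Zhandry's compressed oracle \cite{Zha19}, and uses the adversary bound \cite{HLS07,LMR11} and a composition argument from \cite{BHK11}.

Section \ref{sec:prelims} fixes the model, and Section \ref{sec:tree} describes the tree. Section \ref{sec:attr} improves the processing of attributes. The quantum algorithm is in Section \ref{sec:algo} and the lower bound is in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$. The training set consists of vectors $X^i=(x^i_1,\dots,x^i_d)$ with classes $y_i\in[M]$, for $i\in[N]$. We call the indexes $i$ \emph{rows}. Each attribute $j\in[d]$ is declared real-valued or discrete-valued.

A query returns one value $x^i_j$ or $y_i$, and can be made in superposition. As in \cite{KMS19}, stored data can also be accessed in superposition; we use a quantum random access machine. The running time counts queries, gates, memory accesses and arithmetic operations. Arithmetic and comparisons on attribute values and entropies have unit cost, again as in \cite{KMS19}; see also Remark \ref{rem:precision}. Our lower bounds count only queries to the training set. By $Q(f)$ we denote the quantum query complexity of $f$ with error $1/3$.

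We use three known subroutines.

\begin{lemma}\label{lm:tools}
The following tasks have bounded-error quantum algorithms.
\begin{enumerate}
\item[(a)] \cite{DH96} Finding the least of $n$ values, each computable in time $T$, in time $\tO(\sqrt n\,T)$.
\item[(b)] \cite{DHHM06} Finding the $m$ least of $n\ge m$ values, each computable in time $\tO(1)$, in time $\tO(\sqrt{mn})$.
\item[(c)] \cite{Sze04} Deciding in time $\tO(m)$ whether a two-dimensional grid with sides at most $m$ has a marked point. Here each point determines some data. The data can be computed from scratch in time $\tO(m)$, can be reversibly changed to the data of an adjacent point in time $\tO(1)$, and show in time $\tO(1)$ whether the point is marked.
\end{enumerate}
\end{lemma}

Part (c) is Szegedy's detection algorithm. It pays for one set-up and for a number of steps of the order of the square root of the classical hitting time, which is $O(m^2\log m)$ on the grid. See \cite{MNRS11} for walks with data, and \cite{AA05} for an earlier grid search.

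Every subroutine below has a unique correct answer. By repetition we reduce its error to $(Nd)^{-c}$ for a large constant $c$, so that it can be called coherently inside another subroutine. The nesting of quantum calls has constant depth, so this costs only logarithmic factors.

\section{The Tree of the C5.0 Algorithm}\label{sec:tree}

We consider the tree constructing procedure analyzed in \cite{KMS19}. It has no pruning, boosting or subset tests.

\subsection{The Structure of the Tree}

A node corresponds to a set $S$ of rows, and the root corresponds to $[N]$. A \emph{test} for $S$ partitions it into at least two nonempty parts. A test on a discrete-valued attribute has one part for each value that occurs in $S$. A test on a real-valued attribute $j$ has a \emph{lower side} $\{i\in S:x^i_j\le\theta\}$ and an \emph{upper side}. We identify thresholds that give the same partition.

A node is \emph{terminal} if it has depth $h$ or all its rows have the same class. A node that is terminal or has no test is a leaf, labeled by a most frequent class. Any other node uses its best test, and the parts become its children.

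\subsection{Test Selection}

Let $I(S)$ be the entropy of the class distribution of $S$. The information gain and the potential information of a test with parts $S^o$ are
\[
G=I(S)-\sum_o\frac{|S^o|}{|S|}I(S^o),\qquad P=-\sum_o\frac{|S^o|}{|S|}\ln\frac{|S^o|}{|S|}.
\]
One test \emph{beats} another if its gain ratio $G/P$ is larger. Ties go to the smaller attribute index, and then to the smaller lower side. Our lower bounds do not depend on the rule for ties.

Let $\phi(a)=a\ln a$ and $\phi(0)=0$. Let $n_c$ and $n_{o,c}$ be the numbers of rows of class $c$ in $S$ and in $S^o$. Expanding the entropies gives
\begin{equation}\label{eq:ratio}
\frac GP=1-\frac{\sum_c\big(\phi(n_c)-\sum_o\phi(n_{o,c})\big)}{\phi(|S|)-\sum_o\phi(|S^o|)}.
\end{equation}
A class that lies in a single part contributes zero to the numerator. Deleting a row, or moving it to another part, changes $O(1)$ terms.

\subsection{Heavy Paths}

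The \emph{heavy child} of a node is the largest part of its test, and the first such part in case of a tie. The other children are \emph{light}. The \emph{weight} of a test is the total size of its light parts. The \emph{heavy path} from a node follows heavy children down to a leaf.

The tree is the union of the heavy paths that start at the root and at the light children. A light child has at most half of the rows of its parent. Hence the starting sets of these paths have total size at most $N(1+\log_2N)$.

\section{Improvement of Attribute Processing}\label{sec:attr}

Order the rows by attribute $j$, with ties broken by row index. Let $\Ext_j(S,m)$ consist of the first $m$ and the last $m$ rows of $S$. It equals $S$ if $|S|\le2m$.

\subsection{Processing an Attribute Along a Path}

Let $S_0\supset\dots\supset S_t$ be sets, where $S_{a+1}$ is the heavy part of a test $B_a$ for $S_a$. Put $\Delta=|S_0\setminus S_t|$. Suppose that we have stored the tests with their gain ratios, the removed rows in order of removal, and the size and class counts of $S_t$.

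\begin{lemma}\label{lm:attr}
Given $\Ext_j(S_t,m+1)$, each of the following objects can be found, or shown not to exist, in quantum time $\tO(m+\Delta)$:
\begin{enumerate}
\item[(a)] the best test of weight at most $m$ for $S_t$ on attribute $j$;
\item[(b)] the least $a<t$ such that some test of weight at most $m$ for $S_a$ on attribute $j$ beats $B_a$.
\end{enumerate}
\end{lemma}
\Beginproof
Let $E=\Ext_j(S_t,m+1)\cup(S_0\setminus S_t)$. Then $|E|=O(m+\Delta)$, and $E$ contains $\Ext_j(S_a,m+1)$ for every $a$. We read the values and classes of the rows of $E$, number these classes consecutively, and compute their counts in $S_0$.

\emph{A discrete-valued attribute.} If $E=S_0$, we know all values. Otherwise, compare the $(m+1)$-th smallest and the $(m+1)$-th largest value in $S_t$. If they differ, then every part misses more than $m$ rows of $S_t$, so the test has weight above $m$ for every $S_a$. If they are equal, then all rows of $S_0\setminus E$ have this value, and classes absent from $E$ contribute zero to (\ref{eq:ratio}). So, unless the test is ruled out, we can evaluate (\ref{eq:ratio}) and the weight for $S_0$ in time $\tO(|E|)$. We then update them through the $\Delta$ deletions, using balanced search trees.

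\emph{A real-valued attribute.} A test has weight at most $m$ if and only if one of its sides has at most $m$ rows. We treat the lower side; the upper side is symmetric. Sort $E$ as $e_1,\dots,e_q$, and call $v<q$ a \emph{cut} if $x_j^{e_v}<x_j^{e_{v+1}}$. The lower sides of size at most $m$ for $S_a$ are exactly the sets
\begin{equation}\label{eq:sides}
V=\{e_1,\dots,e_v\}\cap S_a,\quad\text{where $v$ is a cut, } 1\le|V|\le m,\ V\ne S_a .
\end{equation}
Indeed, such a lower side lies in $E$ together with the next row of $S_a$, so it has this form. Conversely, a set (\ref{eq:sides}) misses one of the first $\min\{m+1,|S_a|\}$ rows of $S_a$. That row is in $E$, so its value exceeds $x_j^{e_v}$. All rows of $S_a$ with value at most $x_j^{e_v}$ precede it, so they lie in $E$ and hence in $V$. One scan over $v$ now solves (a).

For (b), consider the grid of points $(u,v)$ with $0\le u\le\Delta$ and $0\le v\le q$. Let $S(u)$ be $S_0$ without the first $u$ removed rows, and let $V(u,v)=\{e_1,\dots,e_v\}\cap S(u)$. The data of a point are the sizes of these two sets, two arrays with their counts for the classes that occur in $E$, and the numerator of (\ref{eq:ratio}). A move to an adjacent point affects one row, so it changes $O(1)$ numbers.

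Given $a_0<t$, mark $(u,v)$ if $S(u)=S_a$ for some $a\le a_0$, the conditions in (\ref{eq:sides}) hold, and the test beats $B_a$. Lemma \ref{lm:tools}(c) decides whether there is a marked point. Binary search on $a_0$ finds the least $a$.
\Endproof

\subsection{Using a Data Structure Shared by All Attributes}

By Lemma \ref{lm:tools}(b), we can find $\Ext_j(S,m)$ in time $\tO(\sqrt{m|S|})$. A separate search tree for every attribute would answer faster, but it would need $d$ operations per update. We obtain a trade-off between the two. Each attribute keeps a short list of its extreme rows, and a row may enter only a limited number of lists. The rows that reach this limit are few, and they are searched directly.

\begin{lemma}\label{lm:ds}
Let $1\le K\le d$. An initially empty set $S$ of rows can be maintained under polynomially many insertions and deletions in amortized quantum time $\tO(d/\sqrt K)$, so that $\Ext_j(S,m)$ can be found in time $\tO(m\sqrt K)$ for any $j$ and $m$. Finding $\Ext_j(S,m)$ does not change the structure.
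\end{lemma}
\Beginproof
Each attribute gives two orders, one the reverse of the other. Let $j$ range over these $2d$ orders. It suffices to find the first $m$ rows in order $j$. We first handle a set of $n$ rows under deletions only, in total time $\tO(nd/\sqrt K)$.

\emph{The structure.} Put $\tau=\lceil2d/K\rceil$, and let $J\ge0$ be the least integer with $2^JK\ge n$. We keep sets $U_0\supseteq U_1\supseteq\dots\supseteq U_J$, where $U_0$ is the current set. These sets only shrink. For $i<J$ let $F_i=U_i\setminus U_{i+1}$. For each $i<J$ and each order $j$ we keep a \emph{list} $\Lambda_{i,j}\subseteq U_i$ of \emph{level} $i$, which may be declared \emph{closed}. The invariants are as follows.
\begin{enumerate}
\item[(i)] $|\Lambda_{i,j}|\le2^{i+1}$. Every row is in at most $\tau$ lists of level $i$, and $F_i$ consists of the rows that are in exactly $\tau$ of them.
\item[(ii)] In order $j$, every row of $\Lambda_{i,j}$ precedes every row of $U_{i+1}\setminus\Lambda_{i,j}$. A closed list contains $U_{i+1}$.
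\item[(iii)] Every list of level $i$ is closed or has at least $2^i$ rows.
\end{enumerate}
By (i), $|F_i|\le 2d\cdot2^{i+1}/\tau\le2^{i+1}K$. By (ii) and (iii), every row of $U_{i+1}\setminus\Lambda_{i,j}$ has at least $2^i$ predecessors in $U_i$. Hence, in order $j$,
\begin{equation}\label{eq:cover}
\begin{array}{l}
\text{the first $2^i$ rows of $U_i$ lie in }F_i\cup\Lambda_{i,j},\\
\text{the first $2^i$ rows of $U_0$ lie in }F_0\cup\dots\cup F_i\cup\Lambda_{i,j}.
\end{array}
\end{equation}

\emph{Finding the first $m$ rows.} Let $i=\lceil\log_2m\rceil$. If $i<J$, then (\ref{eq:cover}) leaves $O(mK)$ candidates. Otherwise $n\le2mK$, and we take all rows as candidates. Lemma \ref{lm:tools}(b) takes time $\tO(m\sqrt K)$.

\emph{Updates.} At the start, all $U_i$ are equal and all lists are empty. A deleted row is removed from all sets and lists. In both situations only (iii) can fail. While it fails, we take a violating list $\Lambda_{i,j}$ with the largest $i$ and \emph{refill} it:
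\begin{enumerate}
\item Add to it the first $2^i$ rows of $U_{i+1}\setminus\Lambda_{i,j}$. If there are fewer, add all of them and close the list.
\item Remove every row that is now in $\tau$ lists of level $i$ from $U_{i+1},\dots,U_J$ and from all lists of higher levels.
\end{enumerate}
A refill preserves (i) and (ii). The rows to be added are among the first $2^{i+1}$ rows of $U_{i+1}$. If $i+1<J$, then (iii) holds on level $i+1$, so by (\ref{eq:cover}) they lie in $F_{i+1}\cup\Lambda_{i+1,j}$. If $i+1=J$, they lie in $U_J$. In both cases there are $O(2^iK)$ candidates, and the search takes time $\tO(2^i\sqrt K)$.

A row leaves a list of level $i$ only when it leaves $U_i$, and then it never returns. So it enters at most $\tau$ lists of level $i$ during the whole process. Thus at most $n\tau/2^i$ refills on level $i$ add $2^i$ rows. At most $2d$ refills close a list, and $2d\le\tau K<n\tau/2^i$ because $i<J$. The searches on one level therefore take total time $\tO(n\tau\sqrt K)=\tO(nd/\sqrt K)$.

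We store the sets $F_i$, $U_J$ and the lists as arrays, with pointers from each row to its occurrences. We also keep a queue of violating lists for each level. Each removal from an array is charged to the corresponding addition, so this bookkeeping fits in the same bound.

\emph{Insertions.} We use the logarithmic method \cite{BS80}. An inserted row forms a new structure of rank $0$. Two structures of rank $r$ are replaced by one of rank $r+1$, built on their remaining rows. After $Z$ insertions we have built at most $Z/2^r$ structures of rank $r$, each on at most $2^r$ rows. Their total cost, including all deletions, is $\tO(Zd/\sqrt K)$. To find the first $m$ rows, we merge the answers of the $O(\log Z)$ current structures.
\Endproof

\section{The Quantum Algorithm}\label{sec:algo}

We construct one heavy path at a time. Suppose that it starts at a node with $n$ rows. Put $h'=\min\{h,n\}$, $m_0=\lceil n/h'\rceil$ and $m_i=2^im_0$. We store the current set, its class counts and its depth.

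An \emph{$m$-step} applies the best test among those of weight at most $m$, and moves to the heavy child. A node is \emph{$m$-stuck} if it is terminal or has no such test. An $m$-step need not agree with the true tree, so we record the removed rows and can undo it. The \emph{progress} of a step is the larger of its weight and $m_0$.

\medskip
\noindent\textbf{Algorithm 1.} \textsc{Advance}$(i)$
\begin{enumerate}
\item If $i>0$:
\begin{enumerate}
\item Call \textsc{Advance}$(i-1)$ twice. Let $S_0\supset\dots\supset S_t$ and $B_0,\dots,B_{t-1}$ be the path that these two calls produce.
\item Find the least $a<t$ such that some test of weight at most $m_i$ for $S_a$ beats $B_a$. If it exists, undo $B_{t-1},\dots,B_a$.
\end{enumerate}
\item If the current node is not $m_i$-stuck, make one $m_i$-step.
\end{enumerate}
Lines 1(b) and 2 use Lemma \ref{lm:tools}(a) over the $d$ attributes, with Lemma \ref{lm:attr} as the subroutine.

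\begin{lemma}\label{lm:advance}
The path produced by \textsc{Advance}$(i)$ consists of $m_i$-steps. It ends at an $m_i$-stuck node or has total progress at least $m_i/2$. All steps made during the call, including the undone ones, have total weight at most $(i+1)m_i$.
\end{lemma}
\Beginproof
We use induction on $i$. The case $i=0$ is immediate. Let $i>0$. A step that survives line 1(b) is not beaten by any test of weight at most $m_i$, so it is an $m_i$-step. The total weight is at most $2\cdot i\,m_{i-1}+m_i=(i+1)m_i$.

Suppose that line 1(b) undoes something. Then line 2 applies a test that beats the best test of weight at most $m_{i-1}$, so its weight exceeds $m_{i-1}=m_i/2$.

Suppose that nothing is undone. If both recursive calls have progress at least $m_{i-1}/2$, we are done. Otherwise one of them ends at an $m_{i-1}$-stuck node. This node is $S_t$, because no $m_{i-1}$-step leaves it. Then either $S_t$ is $m_i$-stuck, or line 2 makes a step of weight above $m_i/2$.
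\Endproof

\begin{theorem}\label{th:upper}
For any number of classes, the C5.0 tree of height at most $h$ can be constructed by a quantum algorithm with running time
\[
\tO\big(N\cdot\min\{\sqrt{hd},\,d^{3/4}\}\big).
\]
The whole tree is correct with probability at least $1-1/(Nd)$.
\end{theorem}
\Beginproof
Let $i^*$ be the least integer with $m_{i^*}>6n$. Every test has weight below $m_{i^*}$, so \textsc{Advance}$(i^*)$ follows the true heavy path. This path has at most $h'$ steps, and its progress is at most $n+h'm_0\le3n<m_{i^*}/2$. By Lemma \ref{lm:advance}, the call reaches the leaf. We label the leaf and then process the light children in the same way.

There are $2^{i^*-i}=O(n/m_i)$ calls with parameter $i$, and in each of them $\Delta=\tO(m_i)$. Let $T(m)$ be the time for finding $\Ext_j(S,m+1)$ for the current set $S$. The searches in these calls take total time
\begin{equation}\label{eq:level}
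\tO\Big(\frac n{m_i}\sqrt d\,\big(T(m_i)+m_i\big)\Big).
\end{equation}
By Lemma \ref{lm:advance}, the current set undergoes $\tO(n)$ insertions and deletions in all.

If $h\le\sqrt d$, we use Lemma \ref{lm:tools}(b), which gives $T(m_i)=\tO(\sqrt{nm_i})$. Since $n/h\le m_i=O(n)$, the bound (\ref{eq:level}) is $\tO(n\sqrt{dn/m_i})=\tO(n\sqrt{hd})$.

If $h>\sqrt d$, we keep the current set in the structure of Lemma \ref{lm:ds} with $K=\lceil\sqrt d\,\rceil$. Then (\ref{eq:level}) is $\tO(n\sqrt{dK})$, and the updates take time $\tO(nd/\sqrt K)$. Both are $\tO(nd^{3/4})$.

There are $O(\log n)$ values of $i$, and the sizes $n$ of all starting sets sum to $O(N\log N)$. This gives the running time. There are polynomially many subroutine calls, so their total error can be made less than $1/(Nd)$. We stop the algorithm if it exceeds the time bound.
\Endproof

\begin{remark}\label{rem:precision}
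The algorithm uses only the form of (\ref{eq:ratio}). If $\phi$ is rounded to $O(\log(Nd))$ bits and attribute values have polylogarithmic length, then the same bound holds with bit costs, for the tree defined by the rounded $\phi$. The algorithm also works for the information gain, because $|S|G$ is the denominator of the fraction in (\ref{eq:ratio}) minus its numerator.
\end{remark}

\section{The Lower Bound}\label{sec:lower}

We first bound the cost of a single test. Then we define a problem that consists of many dependent searches, and reduce it to the construction of the tree.

\subsection{Selecting One Test}

\begin{lemma}\label{lm:root}
Let $N\ge4$, $d\ge2$ and $M=2$. Finding the attribute tested at the root needs $\Omega(N\sqrt d)$ quantum queries and $\Omega(Nd)$ randomized classical queries.
\end{lemma}
\Beginproof
Let $N_1=\lfloor N/2\rfloor$ rows have class $1$, and put $a=\lfloor N_1/2\rfloor$. Every attribute is the indicator of a set of rows of class $1$. One special attribute has $a+1$ ones, and the others have $a$ ones. For an attribute with $s$ ones,
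\[
NG=\phi(N)-\phi(N-s)-\phi(N_1)+\phi(N_1-s),\qquad NP=\phi(N)-\phi(N-s)-\phi(s).
\]
Both functions vanish at $s=0$ and are positive for $0<s\le N_1$. The first is convex and the second is strictly concave. So $G/P$ strictly increases with $s$, and the root tests the special attribute.

Take two disjoint groups of $d_1=\lfloor d/2\rfloor$ attributes, and ask which group contains the special one. Relate two inputs with different answers if they differ in exactly two positions. Each input is related to $\varrho=d_1(a+1)(N_1-a)$ others. Fix a related pair and a position where it differs. The input with $1$ there has $l=d_1(N_1-a)$ related inputs that differ from it in this position. The input with $0$ there has $l'=a+1$. The quantum adversary method \cite{Amb02} gives $\Omega(\varrho/\sqrt{ll'})=\Omega(N\sqrt d)$. Its classical version \cite{Aar06} gives $\Omega(\varrho/\min\{l,l'\})=\Omega(Nd)$.
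\Endproof

\subsection{A Chain of Searches}

Let $\omega$ be a sufficiently large integer. Put $\Sigma=\{0,1\}^\omega$, $R=2^\omega$, $k=10\omega$ and $\ell=k^2$, and let $1\le n\le\sqrt R/10$. A \emph{key} is a pair $(s,l)\in\Sigma\times[k]$.

The input of the problem \textsc{Chain} is a table with cells indexed by $\Sigma\times[\ell]$. The first index of a cell is its \emph{address}. Each key is written in exactly one cell, and the other cells are blank. Let $p_{s,l}$ be the address of the key $(s,l)$, and let $p_s=(p_{s,1},\dots,p_{s,k})$. Define
\begin{equation}\label{eq:chain}
s_1=0^\omega,\qquad s_t=\bigoplus_{l=1}^{\min\{k,t-1\}}p_{s_{t-l},\,l}\quad(t\ge2).
\end{equation}
It is promised that $s_1,\dots,s_n$ are distinct. The output is $(p_{s_1},\dots,p_{s_n})$.

\begin{lemma}\label{lm:chain}
$Q(\textsc{Chain})=\Omega(n\sqrt R/k^3)$.
\end{lemma}
\Beginproof
Choose all $p_{s,l}$ uniformly and independently. The probability $\rho$ that some address gets more than $\ell$ keys satisfies
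\[
\rho\le R(ek/\ell)^\ell\le R\,2^{-k^2}\le(4R)^{-k}.
\]
While $s_1,\dots,s_t$ are distinct, $s_{t+1}$ is uniform. So the promise fails with probability at most $n^2/R\le0.01$.

Allow a stronger query that takes an address $a$ and returns the indicator string of all keys with address $a$. Two such queries simulate a query to the table in which these keys are listed in sorted order. It is therefore enough to consider an algorithm with $T$ strong queries which, with probability at least $0.6$, outputs the correct answer and this answer has distinct $s_1,\dots,s_n$. We may assume $T\le R/(100k^3)$, since otherwise the claim holds.

Keep each $p_s$ in a quantum register, called register $s$, which starts in the uniform superposition $\ket u$. Let $\theta$ be the content of the answer register in the Hadamard basis. A query is $\exp(\mathrm i\pi\sum_sH_s)$, where $H_s$ projects onto the basis states for which $\sum_l\theta_{s,l}[p_{s,l}=a]$ is odd. We run each query continuously for one unit of time, and denote the joint state by $\psi$. Up to a common normalization, $\psi$ always has the form $\sum_p\ket p\ket{\psi_p}$ with unit vectors $\psi_p$.

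For fixed $(a,\theta)$, the vector $\ket{v_s}=H_s\ket u$ has norm at most $\varepsilon=\sqrt{k/R}$. The diagonal operator $\sum_sH_s$ is at most $R$, and at most the number of keys with address $a$. Operations between queries do not change the quantities tracked below.

\emph{Step 1: few registers are disturbed.} Let $\nabla_s=I-\ket u\bra u$ act on register $s$. Put $\nabla_A=\prod_{s\in A}\nabla_s$ and $Y_q=\sum_{|A|=q}\|\nabla_A\psi\|^2$. Let $1\le q\le k$, $|A|=q-1$ and $\xi_A=\nabla_A\psi$. In the above normalization, the components of $\xi_A$ have norm at most $2^{q-1}$. Hence
\begin{equation}\label{eq:load}
\sum_s\|H_s\xi_A\|^2\le\ell\|\xi_A\|^2+R\,4^{q-1}\rho .
\end{equation}
For any vector $\xi$ we have
\[
|\bra\xi[\nabla_s,H_s]\ket\xi|\le2\varepsilon\|H_s\xi\|\|\xi\|\le\|H_s\xi\|^2+\varepsilon^2\|\xi\|^2 .
\]
So, with $c=\pi(\ell+k)$, the time derivative of $Y_q$ satisfies
\[
|Y_q'|\le\pi\sum_{|A|=q-1}\ \sum_{s\notin A}\big|\bra{\xi_A}[\nabla_s,H_s]\ket{\xi_A}\big|\le c\,(Y_{q-1}+1).
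\]
We have $Y_0=1$, and initially $Y_q=0$ for $q\ge1$. By induction on $q$, $Y_q+1\le2(1+ct)^q$ at time $t$.

Now we pass to the compressed basis of \cite{Zha19}. Add to each register a basis state $\ket\bot$, on which $H_s$ is zero. Put $\ket\delta=\ket u-\ket\bot$. The unitary $C=I-\ket\delta\bra\delta$ swaps $\ket u$ and $\ket\bot$. Let $\tilde\psi$ be $\psi$ with $C$ applied to every register. In a basis state $D$ of the registers, call $s$ \emph{recorded} if its value is not $\bot$.

Let $\cal N$ be the number of recorded registers when $\tilde\psi$ is measured. Then $Y_k$ is the expectation of $\binom{\cal N}{k}$. So at all times
\begin{equation}\label{eq:tail}
\Pr[{\cal N}\ge R/2]\le2\big(2k(1+cT)/R\big)^k\le2^{1-k}.
\end{equation}

\emph{Step 2: the recorded chain grows slowly.} Let $W(D)$ be the largest $t\le n$ such that $s_1,\dots,s_t$, computed from $D$ by (\ref{eq:chain}), are distinct and recorded. Call $s_{W(D)+1}$ the \emph{frontier} of $D$. Let $D^s$ be $D$ with register $s$ set to $\bot$, and put $g_s(D)=W(D)-W(D^s)$. We regard $W$ and $g_s$ as diagonal operators.

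For fixed $D$, the nonzero numbers $g_s(D)$ are $1,\dots,W(D)$, each occurring once. Moreover, $g_s(D)=0$ unless $s$ is the frontier of $D^s$. Let $\Phi_s$ project onto the states $D$ for which $s$ is the frontier of $D^s$. It does not act on register $s$.

In the compressed basis, $H_s$ becomes $H_s+K_s$, where for fixed $(a,\theta)$
\[
K_s=-\ket\delta\bra{v_s}\,C-\ket{v_s}\bra\delta .
\]
The operator $H_s$ commutes with $W$, and $K_s$ commutes with $W-g_s$. Hence $\langle W\rangle=\bra{\tilde\psi}W\ket{\tilde\psi}$ satisfies
\begin{equation}\label{eq:speed}
|\langle W\rangle'|\le2\pi\sum_s\big|\bra{\tilde\psi}g_sK_s\ket{\tilde\psi}\big| .
\end{equation}
Write $g_s=g_s^-+g_s^+$, where $g_s^-$ keeps the values at most $k$ and $g_s^+$ keeps the larger values.

We first bound the contribution of $g_s^-$. We have $\sum_s\|g_s^-\tilde\psi\|^2\le k^3$. The first term of $K_s\tilde\psi$ has norm at most $\sqrt2\,\varepsilon\|H_s\psi\|$, and $\sum_s\|H_s\psi\|^2\le\ell+1$ by (\ref{eq:load}). The state $\tilde\psi$ is orthogonal to $\ket u$ in every register, so the second term equals $\ket{v_s}\bra\bot_s\tilde\psi$. Each $D$ has one frontier, so $\sum_s\|\Phi_s\bra\bot_s\tilde\psi\|^2\le1$. Therefore $\sum_s\|\Phi_sK_s\tilde\psi\|^2=O(\varepsilon^2\ell)$. Since $g_s^-=g_s^-\Phi_s$, the Cauchy--Schwarz inequality bounds the contribution to (\ref{eq:speed}) by
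\[
O(k^{3/2}\varepsilon\sqrt\ell)=O(k^3/\sqrt R).
\]

Now consider $g_s^+$. Fix $(a,\theta)$ and the values of all registers except $s$. Suppose that fewer than $R/2$ of them are recorded and that $s=s_i$ is the frontier. If $g_s>k$, then $s_{i+1},\dots,s_{i+k}$ are all recorded and different from $s$. Reveal uniform $p_{s,1},\dots,p_{s,k}$ in this order. As long as the condition has not failed, $s_{i+l}$ is the XOR of $p_{s,l}$ and a known string. So $g_s>k$ has probability at most $2^{-k}$.

The vector $\ket{v_s}$ is obtained from $\ket u$ by setting some entries to zero, and $g_s$ vanishes on $\ket\bot$. Thus $g_s^+K_s$ has norm $O(n2^{-k/2})$ for these values of the other registers. By (\ref{eq:tail}), the part of $\tilde\psi$ with at least $R/2$ other registers recorded has norm $O(2^{-k/2})$, and $\|K_s\|\le2$. So all $g_s^+$ together contribute $O(Rn2^{-k/2})=O(R^{-3})$. We conclude that $|\langle W\rangle'|=O(k^3/\sqrt R)$.

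\emph{Step 3: success requires a long recorded chain.} An output of the algorithm determines $s_1,\dots,s_n$. Let $\Pi$ project onto the states in which these strings are distinct and their registers contain the output values. At the end, $\|\Pi\psi\|^2\ge0.6$. The unitary $C$ moves each basis vector other than $\ket\bot$ by $\sqrt2R^{-k/2}$. Hence
\[
\|\Pi\tilde\psi\|\ge\|\Pi\psi\|-n\sqrt2R^{-k/2}\ge1/\sqrt2 .
\]
On the range of $\Pi$ we have $W=n$. So $\langle W\rangle$ grows from $0$ to at least $n/2$, and $T=\Omega(n\sqrt R/k^3)$.
\Endproof

\medskip
Next we make the cells expensive to read. For a partial function $f$ on strings, let $f_\eta$ be the following problem. Each input symbol is replaced by $\eta$ slots. One slot contains the symbol and the others are empty, and the output is still the value of $f$. Let $f_\eta^b$ be the problem of solving $b$ independent instances of $f_\eta$. The next lemma combines the composition theorem of \cite{BHK11} with the direct sum property of the adversary bound \cite{LMR11}. We include a short proof.

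\begin{lemma}\label{lm:hide}
$Q(f_\eta^b)=\Omega(b\sqrt\eta\,Q(f))$.
\end{lemma}
\Beginproof
For every partial function on strings over a finite alphabet, $Q(f)$ is within a constant factor of $\max_\Gamma\|\Gamma\|/\max_j\|\Gamma\circ\Delta_j\|$ \cite{HLS07,LMR11}. Here $\Gamma$ ranges over nonzero real symmetric matrices with $\Gamma[z,z']=0$ whenever $f(z)=f(z')$, the matrix $\Delta_j$ has entries $[z_j\ne z'_j]$, and $\circ$ is the entrywise product.

Take an optimal $\Gamma$. Let $E$ be the $\eta\times\eta$ matrix with all entries $1/\eta$. An input of $f_\eta$ is a string $z$ together with a slot for each symbol. Define $\Gamma'$ by the blocks
\[
\Gamma[z,z']\bigotimes_j\big(E+[z_j=z'_j](I-E)\big).
\]
Restricting to uniform vectors on the slots gives $\|\Gamma'\|\ge\|\Gamma\|$.

Consider $\Gamma'\circ\Delta_{(j,r)}$, for slot $r$ of symbol $j$. The blocks with $z_j=z'_j$ vanish. In the other blocks, the $j$-th factor becomes $E$ restricted to the union of row $r$ and column $r$, which has norm at most $2/\sqrt\eta$. Expand the remaining factors over the orthogonal projectors $E$ and $I-E$. This gives a direct sum, over sets $A\not\ni j$, of copies of $\Gamma\circ\Delta_j$ restricted to the pairs with $z_A=z'_A$. Keeping only diagonal blocks does not increase the norm. Hence $\|\Gamma'\circ\Delta_{(j,r)}\|\le2\|\Gamma\circ\Delta_j\|/\sqrt\eta$.

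For $b$ instances, use the sum of the $b$ matrices $I\otimes\dots\otimes\Gamma'\otimes\dots\otimes I$. Its norm is $b\|\Gamma'\|$, and only one summand survives the product with any $\Delta$.
\Endproof

\subsection{Simulating the Chain by the Tree}

Put $\lambda=\lceil\log_2(Nd)\rceil$. In this subsection $\lambda$ is sufficiently large and $\omega\le\lambda$. We encode the keys and the blank by strings of $w=\omega+\lceil\log_2(k+1)\rceil$ bits.

\subsubsection{The program.}
We compute \textsc{Chain} by a fixed sequence of $L$ \emph{instructions} on one-bit \emph{wires}. Each wire is written once and is later read at most once. A \emph{gate} is an instruction that reads at most two wires and writes at most two wires by a fixed function. A \emph{lookup} reads $w$ wires that contain a key, and writes the address of this key on $\omega$ wires.

By (\ref{eq:chain}), we need $nk$ lookups, with pairwise distinct keys, and $O(nkw)$ gates for constants, copying and XOR. So $n\le L\le n\lambda^3$. We can also assume the following properties.
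\begin{enumerate}
\item[(P1)] Every lookup has an even number, and its outputs are read before the next lookup.
\item[(P2)] Each wire $e$ has a color $\kappa(e)\in[2w]$. The wires of one instruction have distinct colors, and the $u$-th input of every lookup has color $u$.
\end{enumerate}
To get them, pass every input and output of a lookup through its own identity gate, placed next to the lookup, and insert gates without wires to fix the parity. Give the $u$-th output of a lookup the color $w+u$. Every wire not attached to a lookup meets at most six other wires, so these wires can be colored greedily. There are $O(L)$ wires.

\subsubsection{The rows.}
We describe a set of rows, called a \emph{block}, for one instance of \textsc{Chain}. It has $M_0=4w=O(\lambda)$ classes $(\kappa,\sigma)\in[2w]\times\{0,1\}$. The classes with $\kappa\le w$ form \emph{half} $0$, and the others form half $1$. Put
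\[
A=\lambda^8,\qquad\mu=\lambda^{40},\qquad\eta=L\mu^2 .
\]
A \emph{unit} is a group of $\mu$ rows of one class. The block consists of the following disjoint sets.
\begin{itemize}
\item A \emph{token} $Z_t$ for each $t\in[L]$. It has $A$ units of every class in half $t\bmod2$.
\item Two \emph{bundles} $C_{e,0}$ and $C_{e,1}$ for each wire $e$. The bundle $C_{e,\sigma}$ has $\lambda$ units of every class and one more unit of class $(\kappa(e),\sigma)$.
\item For each class, $A\mu$ \emph{main strips} and $\mu$ \emph{probe strips}. A strip has $\eta$ rows of this class.
\end{itemize}
The tokens will enforce the order of the instructions. A wire $e$ has value $\sigma$ when $C_{e,\sigma}$ is its only remaining bundle. The strips hide the table. The size of the block is $N_0\le L\lambda^{130}$, and we assume $N_0\le N$.

\subsubsection{The attributes.}
These attributes are real-valued, and we assume that there are at most $d$ of them. Each \emph{serves} some instructions and has a \emph{pattern} and a \emph{result}.
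\begin{itemize}
\item Each cell of the table has an attribute. It serves all lookups, its pattern is the symbol in the cell, and its result is the address of the cell.
\item Each gate has an attribute for every assignment of its inputs. It serves this gate, its pattern is the assignment, and its result is the output of the gate on it.
\end{itemize}
Every attribute \emph{selects} one row in every strip, uniformly and independently. If attribute $j$ serves instruction $t$, let $V_{j,t}$ consist of
\begin{enumerate}
\item the tokens $Z_1,\dots,Z_t$;
\item both bundles of every wire read by $t$;
\item the bundle $C_{e,1-\sigma}$ for every wire $e$ written by $t$, where $\sigma$ is the bit for $e$ in the result of $j$;
\item the rows selected by $j$ in the main strips of half $t\bmod2$;
\item the rows selected by $j$ in the probe strips of class $(\kappa(e),\sigma)$ for every wire $e$ read by $t$, where $\sigma$ is the bit for $e$ in the pattern of $j$.
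\end{enumerate}
Items 4 and 5 form the \emph{strip part} of $j$. By (P1) and (P2), it does not depend on $t$. The value $x^i_j$ is the least $t$ with $i\in V_{j,t}$, or $L+1$ if there is none.

Let $j_t$ be the unique attribute that serves instruction $t$ and whose pattern is what $t$ reads when the program runs. The attributes $j_1,\dots,j_L$ are distinct, and they do not depend on the selected rows. They determine the output of \textsc{Chain}.

\begin{lemma}\label{lm:sim}
Suppose that the block is a node of depth at most $h-L$. With probability at least $1-d/\lambda!$, the $t$-th test on the heavy path from this node is $x_{j_t}\le t$, for all $t\in[L]$.
\end{lemma}
\Beginproof
Fix $j$. In one strip, the row selected by $j$ is also selected by some $j_t\ne j$ with probability at most $L/\eta=\mu^{-2}$. There are at most $\mu^2$ strips, and they are independent. So this happens in $\lambda$ or more strips with probability at most $1/\lambda!$. We assume that it happens in fewer than $\lambda$ strips for every $j$.

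We prove by induction on $\tau$ that the $\tau$-th node $S$ is the block without $\bigcup_{t<\tau}V_{j_t,t}$. In such a set the remaining tokens are $Z_\tau,\dots,Z_L$. A wire has both bundles if it is not yet written, only the bundle of its value if it is written and not yet read, and no bundle if it has been read. Call $j_1,\dots,j_{\tau-1}$ \emph{used}. A used attribute has lost its whole strip part. An unused attribute has lost fewer than $\lambda$ rows of it.

\emph{Step 1: an approximation of the gain ratio.} The lower side of any test is $V=S\cap\bigcup_{t'\le t}V_{j,t'}$, where $j$ serves $t$ and the union is over instructions served by $j$. In every class, all but an $O(\mu^{-2})$ fraction of the rows of the block are strip rows that lie in $S\setminus V$. So every class has frequency $(1+O(\mu^{-2}))/M_0$ in $S$, and $|V|/|S|=O(\mu^{-2})$. In particular, the heavy child is the upper side.

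Let $q_V$ be the class distribution of $V$. Define
\[
D(V)=\ln M_0-I(V),\qquad\Psi(V)=\frac{D(V)}{1+\ln(|S|/|V|)} .
\]
Thus $D(V)$ is the Kullback--Leibler divergence of $q_V$ from the uniform distribution. We have
\[
|S|\,G=|V|\,\mathrm{KL}(q_V\|q_S)+|S\setminus V|\,\mathrm{KL}(q_{S\setminus V}\|q_S).
\]
The inequality $\mathrm{KL}\le\chi^2$ bounds the second term by $\chi^2(q_V\|q_S)|V|^2/|S\setminus V|=O(|V|M_0\mu^{-2})$. Therefore
\[
|S|\,G=|V|\big(D(V)+O(M_0\mu^{-2})\big),\qquad|S|\,P=|V|\Big(1+\ln\frac{|S|}{|V|}+O(\mu^{-2})\Big),
\]
and $G/P=\Psi(V)+O(1/\mu)$.

For $a,a'\in[0,1]$ we have $|\phi(a)-\phi(a')|\le\sqrt{|a-a'|}$. With the Cauchy--Schwarz inequality, this gives the following fact.
\begin{itemize}
\item[$(*)$] Removing a fraction $\delta\le1/2$ of the rows of a set of size at most $|S|$ changes $\Psi$ by $O(\sqrt{\lambda\delta})$.
\end{itemize}
If $j$ is unused, let $\hat V$ be $V$ together with the lost rows of its strip part. Then $|\hat V|\ge A\mu$, and fewer than $\lambda$ rows were added. If $j$ is used, let $\hat V=V$. In both cases,
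\begin{equation}\label{eq:approx}
G/P=\Psi(\hat V)+O(\lambda^{-20}).
\end{equation}

\emph{Step 2: the best test serves instruction $\tau$.} Call a token, or a complete set from item 4, a \emph{slab}. A slab has $\zeta=2wA\mu$ rows, spread evenly over one half. The set $\hat V$ contains $r=\max\{0,t-\tau+1\}$ consecutive tokens, and one more slab if $j$ is unused. Let $\nu$ be its total number of slabs. The numbers of its slabs in the two halves differ by some $\iota\le2$, and $\iota\equiv\nu\pmod2$.

If $\nu=0$, then $\hat V$ is a union of bundles. Its class frequencies are within $1/(\lambda M_0)$ of $1/M_0$, so $\Psi(\hat V)\le\lambda^{-2}$.

Let $\nu\ge1$. By (P1), the bundles in $\hat V$ come from at most $r+1$ instructions, and each instruction gives $O(w)$ bundles of size $O(\lambda^2\mu)$. Item 5 gives at most $w\mu$ rows. So the rows outside the slabs form an $O(\lambda^2/A)=O(\lambda^{-6})$ fraction of $\hat V$. By $(*)$, $\Psi(\hat V)$ is within $O(\lambda^{-5/2})$ of the value $\Psi_0$ of $\Psi$ on the union of the slabs.

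Put $\gamma=1+\ln(|S|/(2\zeta))$, so that $1\le\gamma\le\lambda$. There are three cases.
\begin{itemize}
\item If $\nu=1$, then $\Psi_0=\ln2/(\gamma+\ln2)$.
\item If $\nu=2$, then $\Psi_0=\ln2/\gamma$ when $\iota=2$, and $\Psi_0=0$ when $\iota=0$.
\item If $\nu\ge3$, then the numerator of $\Psi_0$ is at most $\chi^2=(\iota/\nu)^2$. The denominator is $\gamma'=\gamma-\ln(\nu/2)\ge1$, and $\gamma\le\gamma'(1+\ln(\nu/2))\le\gamma'\nu/2$. Hence $\Psi_0\le\iota^2/(2\nu\gamma)\le1/(2\gamma)$.
\end{itemize}
The value $\ln2/\gamma$ exceeds all the other values, including the bound for $\nu=0$, by $\Omega(\lambda^{-2})$. This is more than the errors. So every test with $\nu=\iota=2$ beats all the remaining tests. Consecutive tokens lie in different halves. Thus $\nu=\iota=2$ holds exactly when $j$ is unused and $t=\tau$. The test $x_{j_\tau}\le\tau$ is of this kind.

\emph{Step 3: the best test has the right pattern.} Let $j$ be unused and $t=\tau$. By (P1), $V=S\cap V_{j,\tau}$. So $\hat V$ consists of two slabs, one bundle for each wire of instruction $\tau$, and one probe unit for each wire that $\tau$ reads. Its size is $U=O(A\lambda)$ units, independently of $j$.

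The two classes of color $\kappa$ each contain a base number $\beta_\kappa\le3A$ of units, which does not depend on $j$. The extra units are as follows, up to the order of the two classes.
\begin{itemize}
\item For the color of a written wire, they are $(1,0)$.
\item For the color of a read wire, they are $(2,0)$ if the pattern of $j$ agrees with the value of the wire, and $(1,1)$ otherwise.
\end{itemize}
If class $c$ has $u_c$ units, then $D(\hat V)=\ln(M_0/U)+\sum_c\phi(u_c)/U$. Also
\[
\phi(\beta+2)+\phi(\beta)-2\phi(\beta+1)\ge1/(\beta+2).
\]
So $\Psi(\hat V)$ is larger for $j_\tau$ than for every other $j$ by $\Omega(1/(AU\lambda))=\Omega(\lambda^{-18})$. By (\ref{eq:approx}), the best test is $x_{j_\tau}\le\tau$. It removes $S\cap V_{j_\tau,\tau}$, which completes the induction.
\Endproof

\subsection{Query Complexity of Constructing the Tree}

\begin{theorem}\label{th:lower}
Let $N\ge4$, $d\ge2$ and $1\le h\le N$. Every quantum algorithm that constructs the C5.0 tree of height at most $h$ with probability at least $2/3$ makes
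\[
\tilde\Omega\big(N\cdot\min\{\sqrt{hd},\,d^{3/4}\}\big)
\]
queries in the worst case. This holds for training sets with $O(\log d)$ classes.
\end{theorem}
\Beginproof
Let $h_0=\min\{h,\sqrt d\}$. We must prove the bound $\tilde\Omega(N\sqrt{h_0d})$. Put $n=\lfloor h_0/\lambda^{134}\rfloor$. If $n=0$, or if $\lambda$ is below a large constant, the bound follows from Lemma \ref{lm:root}.

Otherwise, choose the largest $\omega$ with $R\ell\le d/2$. Then $R=\Omega(d/\lambda^2)$ and $n\le\sqrt R/10$. We also have $L<h$ and $N_0\le N/\lambda$, and a block uses at most $R\ell+4L<d$ attributes.

Let $b=2\lfloor N/(4N_0)\rfloor$, and take an input of $\textsc{Chain}_\eta^b$. Build one block for each of its $b$ instances, all on the same attributes. Use two disjoint families of $M_0$ classes, each for $b/2$ blocks. The blocks have between $N/4$ and $N/2$ rows in total. The other rows are \emph{filler}. They are spread as evenly as possible over the $2M_0=O(\log d)$ classes, and they have value $0$ in all the attributes of the blocks. Add one discrete-valued attribute, equal to the number of the block, and to $b+1$ on the filler. All remaining attributes are constant.

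We claim that the root tests the discrete-valued attribute. For this test, $G\ge\frac14\ln2-O(\mu^{-2})$ and $P\le\ln N$. For any other test, the lower side consists of the filler and an $O(\mu^{-2})$ fraction of every class of every block. Both sides then have size $\Omega(N)$, and their class frequencies are uniform up to a factor $1+O(\mu^{-2})$. So $G/P=O(\mu^{-2})$, which proves the claim.

Thus every block is a node of depth $1$. By Lemma \ref{lm:sim}, the tree gives the answers to all $b$ instances, except with probability $bd/\lambda!\le2^\lambda/\lambda!=o(1)$.

It remains to simulate the queries. Number the rows of each strip, and the slots of each cell, by residues modulo $\eta$. For each attribute and each strip, choose an independent uniform shift $\sigma$ in advance. A gate attribute selects row $\sigma$. A cell attribute selects row $r+\sigma$, where $r$ is the nonempty slot of its cell. For every fixed input, the selected rows are uniform and independent, as required.

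To find the value of a cell attribute on row $i$ of a strip, read slot $i-\sigma$ of the cell. If it is empty, the value is $L+1$. Otherwise we learn the pattern, and hence the value. No other entry of the training set depends on the input. So each query to the training set costs $O(1)$ queries to the input.

After a constant number of repetitions we have a bounded-error algorithm for $\textsc{Chain}_\eta^b$. By Lemmas \ref{lm:chain} and \ref{lm:hide}, the number of queries is $\Omega(b\sqrt\eta\cdot n\sqrt R/k^3)$. Here $bn=\tilde\Omega(N)$, $\eta\ge n=\tilde\Omega(h_0)$ and $R=\tilde\Omega(d)$. This gives $\tilde\Omega(N\sqrt{h_0d})$.
\Endproof

\section{Conclusion}

We have shown that the quantum complexity of constructing the C5.0 tree is $\tilde\Theta\big(N\cdot\min\{\sqrt{hd},d^{3/4}\}\big)$, both in running time and in queries. It grows as the square root of the height up to $h=\sqrt d$, and then stops growing. The exact logarithmic factors remain open. Our lower bound for deep trees uses $O(\log d)$ classes, and we do not know whether two classes admit a faster algorithm.

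\end{document}
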